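\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\RCD}{\mathrm{RCD}(0,\infty)}

\title{\textbf{Universal maximal inequalities for Langevin diffusions\\ in convex potentials}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-sided maximal inequalities at stopping times are known for the Ornstein-Uhlenbeck process and for various other diffusions, mostly one-dimensional. We prove them for the overdamped Langevin diffusion in every convex potential on $\R^d$, from every starting point, and more generally for Brownian motion on $\RCD$ spaces. The control function is explicit: $g(t)$ is the radius $r$ that maximizes $e^{-r^2/(2t)}$ times the Gibbs measure of the ball of radius $r$ about the starting point. For every moderate function $F$ and every stopping time $\tau$, the maximal distance $X^*_\tau$ from the starting point satisfies $\E F(X^*_\tau)\asymp\E F(g(\tau))$. The constants depend on $F$ only, and not on the potential, the dimension or the starting point. We find the optimal orders of the two universal $L^p$ constants as $p\to\infty$, and we bound both tails of $X_t^*$ from above and below, up to absolute dilations. Among $C^2$ potentials, only the convex ones satisfy the inequalities uniformly over all temperatures, constant external forces and starting points.

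\medskip\noindent
\textbf{Keywords}: moderate function, Burkholder-Davis-Gundy inequality, log-concave measure, exit time, Bakry-\'Emery curvature

\medskip\noindent
\textbf{AMS Subject Classifications}: 60J60, 60E15, 60G40, 60H10, 58J65
\end{abstract}

\section{Introduction}
The position of an overdamped Brownian particle in a potential $V$ on $\R^d$ solves the Langevin equation
\begin{equation}\label{sde}
dX_t=-\nabla V(X_t)\,dt+dW_t,\qquad X_0=o,
\end{equation}
where $W$ is a standard Brownian motion. We want to know how far the particle gets from its starting point before a given stopping time $\tau$, that is, the size of $X^*_\tau=\sup_{t\le\tau}|X_t-o|$.

For a free particle on the line, the answer is the Burkholder-Davis-Gundy (BDG) inequality \cite[Chapter IV]{RY}: $\E F(X_\tau^*)\asymp\E F(\sqrt\tau)$ for every moderate function $F$. For the harmonic potential $V(x)=\alpha x^2/2$ and $o=0$, the answer is
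\begin{equation}\label{JZ}
\E F(X^*_\tau)\asymp\E F\big(\log^{1/2}(1+\alpha\tau)\big),
\end{equation}
with constants depending on $\alpha$ and $F$. This is due to Graversen and Peskir \cite{GP} for $F(x)=x$, and to Jia and Zhao \cite{JZ} in general.

Other diffusions have been treated mainly by one-dimensional methods. DeBlassie \cite{DeB} studied Bessel processes, and Peskir \cite{Pes} obtained $L^1$ inequalities from the scale function and the speed measure. The work closest to ours is that of Chen, Chen, Cheng and Jia \cite{CCCJ}. They give sufficient conditions for a proposed function to control a one-dimensional diffusion, verify them for a list of classical processes, and also treat the complex Ornstein-Uhlenbeck process and conformal martingales.

In high dimensions there are upper bounds for linear equations \cite{CvW} and mean exit time estimates for the isotropic harmonic potential \cite{KOPL}. There are also one-sided estimates on exit probabilities and escape rates, derived from volume growth \cite{Tak,HQ} or from bounds on curvature and dimension \cite{TT}. We know of no two-sided result for a general multidimensional convex potential. In that case $|X_t-o|$ need not be a Markov process, and the first problem is to find the control function.

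In this paper we solve the problem for all convex potentials. Let $\mu(dx)=e^{-2V(x)}dx$, which may have infinite mass, and put
\[
g(t)=\operatorname*{arg\,max}_{r>0}\;e^{-r^2/(2t)}\,\mu\big(B(o,r)\big).
\]
Thus $g(t)$ minimizes the sum of the action $r^2/(2t)$ and the free energy $-\log\mu(B(o,r))$. We prove that
\[
c_F\,\E F(g(\tau))\le\E F(X^*_\tau)\le C_F\,\E F(g(\tau))
\]
with constants independent of $V$, $d$ and $o$. No symmetry, strict convexity or growth condition is imposed, and the proof also works on curved and infinite-dimensional spaces with nonnegative Bakry-\'Emery curvature. As consequences, we obtain a necessary and sufficient test for almost sure growth rates up to constants, and explicit control functions for anisotropic harmonic potentials and, up to time $e^{\sqrt d}$, for all isotropic log-concave measures.

The proof draws on several known ideas. To show that the particle is not too fast, we use Takeda's method \cite{Tak}, based on the Lyons-Zheng decomposition \cite{LZ}, and move the estimate to a single starting point by coupling. To show that it is not too slow, we count last visits to an annulus in the stationary process and apply Wang's Harnack inequality \cite{Wang}. The main point is that these two arguments produce the same time scale in the diffusive, ballistic and metastable regimes, with no loss in the dimension. The passage to stopping times uses Burkholder's good $\lambda$ method \cite{Bur} in the manner of \cite{JZ,CCCJ}; see also \cite{Bass} for subadditive Brownian functionals.

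\section{Results}
The basic setting is \eqref{sde}, with $V\in C^2(\R^d)$ convex, $\mu(dx)=e^{-2V(x)}dx$, and $W$ a Brownian motion for a filtration $\{\mathscr F_t\}$.

Theorems \ref{main} and \ref{law} and Corollary \ref{test} hold in a larger setting. Let $(E,\dist,\mu)$ be an $\RCD$ space \cite{AGS,AGMR}, where $\mu$ has full support, has no atoms and is finite on balls. Let $X$ be its Brownian motion, with generator $\frac12\Delta$, started at $o\in E$, and let $\{\mathscr F_t\}$ be a filtration for which $X$ is strong Markov. Besides the basic setting, this includes:
\begin{itemize}
\item nonsmooth convex potentials and reflection in convex domains;
\item complete connected weighted Riemannian manifolds with $\mathrm{Ric}+2\,\mathrm{Hess}\,V\ge0$;
\item log-concave probability measures on separable Hilbert spaces, other than point masses \cite{ASZ}.
\end{itemize}
The four properties of $X$ that we need are listed at the start of Section \ref{proofs}.

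Write $\rho(x)=\dist(o,x)$, $B_r=\{\rho\le r\}$ and
\[
X_t^*=\sup_{0\le s\le t}\rho(X_s),\qquad T_r=\inf\{t\ge0:\rho(X_t)\ge r\}.
\]
For $r>0$ define
\[
m(r)=\mu(B_r),\qquad \ell(r)=\log\frac{m(2r)}{m(r)},\qquad h(r)=\frac{r^2}{\ell(r)}\in(0,\infty].
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{definition}
A function $F:\R_+\to\R_+$ is \emph{moderate} if it is continuous and increasing, $F(0)=0$, and $F(2x)\le\gamma F(x)$ for some $\gamma<\infty$ and all $x$. The \emph{control function} $g(t)$, $t>0$, is the largest maximizer of
\[
r\longmapsto e^{-r^2/(2t)}m(r),\qquad r>0.
\]
We set $g(0)=0$. Values of increasing functions at infinity are understood as limits.
\end{definition}

The maximizer exists because $m$ is increasing and right continuous, $m(0+)=0$, and $\log m(r)=O(r)$ as $r\to\infty$ by \eqref{growth} below. Adding the inequalities that express maximality at two times $t<t'$ gives $(g(t')^2-g(t)^2)(1/t-1/t')\ge0$, so $g$ is increasing. Comparing the radius $g(t)$ with $g(t)/2$ and with $2g(t)$ gives
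\begin{equation}\label{gh}
h\big(g(t)/2\big)\le\tfrac23\,t\le h\big(g(t)\big).
\end{equation}
In the basic setting $m$ is log-concave by Pr\'ekopa's theorem, so $g(t)$ is the unique root of
\begin{equation}\label{root}
r=t\,\frac{m'(r)}{m(r)}.
\end{equation}
For example, $V=0$ gives $g(t)=\sqrt{d\cdot t}$. We can now state the main result.

\begin{theorem}\label{main}
For every moderate function $F$ there are constants $c_F,C_F>0$, depending only on its doubling constant $\gamma$, such that for every stopping time $\tau$,
\begin{equation}\label{mainineq}
c_F\,\E F(g(\tau))\le\E F(X^*_\tau)\le C_F\,\E F(g(\tau)).
\end{equation}
For $p\ge2$ we have
\begin{equation}\label{Lp}
\frac cp\,\|g(\tau)\|_p\le\|X^*_\tau\|_p\le\frac{Cp}{\log p}\,\|g(\tau)\|_p.
\end{equation}
Neither order in $p$ can be improved, even within the class of smooth convex potentials on $\R$.
\end{theorem}

This rests on a description of the law of $X^*_t$. Parts (a) and (b) below concern the upper tail, and parts (c) and (d) the lower tail. The numerical constants have not been optimized.

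\begin{theorem}\label{law}
Let $r,t>0$, and write $\ell=\ell(r)$ and $h=h(r)$. Then
\begin{itemize}
\item[(a)] $\displaystyle\PP(X^*_t\ge3r)\le\frac{36t}{h}\,e^{-r^2/(36t)}$, provided that $t\le h/36$;
\item[(b)] $\displaystyle\PP(X^*_t>r/2)\ge\min\Big\{\frac12,\ \frac{t}{220h}\,e^{-4r^2/t}\Big\}$;
\item[(c)] $\displaystyle\PP(X^*_t\le r/4)\le\exp\Big(-\Big(1+\frac\ell5\Big)\Big\lfloor\frac{t}{100h}\Big\rfloor\Big)$;
\item[(d)] $\displaystyle\PP(X^*_t<4r)\ge\exp\Big(-(1+\ell)\,\frac th\Big)$.
\end{itemize}
The mean exit times satisfy
\begin{equation}\label{exit}
\tfrac1{72}\,h(r/3)\le\E T_r\le160\,h(4r),
\end{equation}
and there is an absolute constant $c_0\in(0,1/6)$ such that
\begin{equation}\label{growth}
h(R)\ge c_0\,\frac Rr\,h(r)\qquad\text{whenever }R\ge12r.
\end{equation}
\end{theorem}

Put $b=4/c_0>24$. The following implication is useful for estimating $g$:
\begin{equation}\label{crit}
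h(r)\ge t/3\quad\Longrightarrow\quad g(t)\le br.
\end{equation}
Indeed, either $g(t)<24r$, or \eqref{gh} and \eqref{growth} give $\frac{2t}3\ge c_0\frac{g(t)}{2r}\cdot\frac t3$.

The first corollary identifies the almost sure upper growth rates, up to constant factors. Define
\[
\theta(t,r)=\begin{cases}\dfrac{t}{h(r)}\,e^{-r^2/t},&t\le h(r),\\[6pt] 1,&t>h(r).\end{cases}
\]

\begin{corollary}\label{test}
Let $R:[1,\infty)\to(0,\infty)$ be increasing. If $\sum_{n}\theta(2^n,KR(2^n))<\infty$ for some $K>0$, then $\limsup_{t\to\infty}X^*_t/R(t)<\infty$ almost surely. Otherwise this upper limit is almost surely infinite.
\end{corollary}

\begin{proof}
We claim that for a large absolute constant $K_0$ and all $r,t>0$,
\begin{equation}\label{sandwich}
\PP(X^*_{2t}\ge K_0r)\le\theta(t,r)\le2\,\PP(X^*_{t/2}>r/K_0).
\end{equation}
For the first inequality we may assume $t\le h(r)$. Put $r'=K_0r/3$. For large $K_0$ we have $r'^2\ge72r^2$ and, by \eqref{growth}, $h(r')\ge72h(r)$. Now apply Theorem \ref{law}(a) with radius $r'$ and time $2t$. For the second, put $r''=4r/K_0$, so that $r^2\ge8r''^2$ and $h(r)\ge440h(r'')$. With radius $r''$ and time $t/2$, apply part (b) if $t\le h(r)$ and part (c) otherwise.

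If the series converges, \eqref{sandwich} and the Borel-Cantelli lemma give $X^*_{2^{n+1}}<K_0KR(2^n)$ for all large $n$.

Suppose that it diverges for every $K$, and put $r_n=KR(2^n)/K_0$. Given $\mathscr F_{2^{n-1}}$, the probability that $\rho(X)$ exceeds $r_n/2$ during $[2^{n-1},2^n]$ is at least $\PP(X^*_{2^{n-1}}>r_n)$. This is trivial if $\rho(X_{2^{n-1}})>r_n/2$, and otherwise follows from the coupling (F1) of Section \ref{proofs}. By \eqref{sandwich} and the conditional Borel-Cantelli lemma, $X^*_{2^n}>r_n/2$ infinitely often. Finally let $K\to\infty$.
\end{proof}

We next compute $g$ in two multidimensional cases.

\begin{corollary}\label{OU}
Let $dX_t=-HX_t\,dt+dW_t$ and $X_0=0$, where $H$ is symmetric with eigenvalues $0\le\alpha_1\le\dots\le\alpha_d$. Then \eqref{mainineq} holds, with constants depending only on $F$, when $g(t)$ is replaced by
\[
\bigg(\sum_{i=1}^d\frac{t}{1+\alpha_it}+\frac{\log(1+\alpha_1t)}{\alpha_1}\bigg)^{1/2}.
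\]
The last fraction is read as $t$ if $\alpha_1=0$.
\end{corollary}

\begin{proof}
We may take $H$ diagonal. Call the sum $S$ and the last fraction $L$. We show that $c(S+L)\le g(t)^2\le C(S+L)$.

Theorem \ref{main} gives $Cg(t)^2\ge\E|X_t|^2\ge S/2$. By \eqref{root}, the value $r$ at time $t$ of the control function of the first coordinate satisfies
\[
t=re^{\alpha_1r^2}\int_0^re^{-\alpha_1x^2}dx\le r^2e^{\alpha_1r^2}\le\frac{e^{2\alpha_1r^2}-1}{2\alpha_1}.
\]
Hence $r^2\ge L/2$. Applying Theorem \ref{main} to $X$ and to its first coordinate gives $Cg(t)^2\ge L$.

For the upper bound, suppose first that $\alpha_1t\le1$, and now take $r^2=2S\ge t$. Let $Z=\int e^{-|x|^2/(2t)}d\mu$. The Gaussian law $Z^{-1}e^{-|x|^2/(2t)}\mu(dx)$ has second moment at most $S$, so $m(r)\ge Z/2$. Also $m(2r)\le Ze^{2r^2/t}$. Therefore $\ell(r)\le3r^2/t$.

If $\alpha_1t>1$, take $r=\sqrt S+\sqrt L$. The normalization of $\mu$ is Gaussian with variances $1/(2\alpha_i)$, whose sum is at most $S$. By Gaussian concentration, it gives mass at most $e^{-\alpha_1L}=(1+\alpha_1t)^{-1}$ to the complement of $B_r$. Hence $\ell(r)\le1/(\alpha_1t)\le2r^2/t$. In both cases \eqref{crit} completes the proof.
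\end{proof}

For $d=1$ we have $S\le L$, and we recover \eqref{JZ}. In the next case the potential is arbitrary apart from an affine normalization, and the answer does not depend on it.

\begin{corollary}\label{iso}
In the basic setting, suppose that $e^{-2V}$ is a probability density with mean $o=0$ and identity covariance matrix. Then
\[
c\sqrt{d\,(t\wedge1)}\le g(t)\le C\Big(\sqrt{d\,(t\wedge1)}+\log(1+t)\Big).
\]
In particular, $\E F(X^*_\tau)\asymp\E F\big(\sqrt{d\,(\tau\wedge1)}\big)$ for all stopping times $\tau\le e^{\sqrt d}$, with constants depending only on the moderate function $F$.
\end{corollary}

\begin{proof}
We use three facts about an isotropic log-concave density $f$:
\begin{itemize}
\item $\sup f\le e^df(0)$, by Fradelizi \cite{Fra};
\item $\sup f\le C^d$, by the slicing theorem of Klartag and Lehec \cite{KL};
\item $1-m(r)\le e^{-cr}$ for $r\ge C\sqrt d$, by Paouris \cite{Pao}.
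\end{itemize}
For $0<a\le1$, log-concavity and the first fact give $f(ax)\ge e^{-d}f(x)$, so $m(ar)\ge a^de^{-d}m(r)$. Thus $\ell\le2d$, and \eqref{gh} gives $g(t)^2\le6d\cdot t$. If $r=g(t)/2$ exceeds a large multiple of $\sqrt d$, the third fact gives $\ell(r)\le2e^{-cr}$, and \eqref{gh} forces $r\le C\log(1+t)$. This proves the upper bound.

For $t\le1$, maximality of $g(t)$ and the bound $m(\sqrt{2d})\ge1/2$ give
\[
m(g(t))\ge e^{-d}m\big(\sqrt{2d\cdot t}\big)\ge\tfrac12e^{-2d}t^{d/2}.
\]
By the second fact, $m(r)\le(Cr/\sqrt d)^d$ for all $r$. Hence $g(t)\ge c\sqrt{d\cdot t}$. For $t>1$, use the monotonicity of $g$.
\end{proof}

Changing the temperature and applying a constant force amounts, after a linear change of time, to replacing $V$ by $V_{\beta,\xi}(x)=\beta(V(x)-\langle\xi,x\rangle)$. If $V$ is convex, Theorem \ref{main} holds uniformly over this family. The converse is also true. For a nonconvex potential we define $g$ as before, with $g(t)=\infty$ if there is no largest maximizer.

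\begin{proposition}\label{converse}
Let $V\in C^2(\R^d)$. Suppose that there is $K<\infty$ such that $\E g(\tau)\le K\,\E X^*_\tau$ for all potentials $V_{\beta,\xi}$ with $\beta>0$ and $\xi\in\R^d$, all starting points, and all stopping times of the form $\tau=t\wedge T_R$. Then $V$ is convex.
\end{proposition}

\begin{proof}
Suppose that $H=\mathrm{Hess}\,V(o)$ has an eigenvalue $-\kappa<0$, and take $\xi=\nabla V(o)$. The process $Y_s=\sqrt\beta\,(X_{s/\beta}-o)$ solves a Langevin equation, started at $0$, with potential
\[
U_\beta(y)=\beta\big(V(o+y/\sqrt\beta)-V(o)-\langle\xi,y\rangle/\sqrt\beta\big).
\]
Its control function is $g_\beta(s)=\sqrt\beta\,g(s/\beta)$, so $Y$ satisfies the assumed inequality.

As $\beta\to\infty$, $U_\beta$ converges locally uniformly to $\frac12\langle Hy,y\rangle$. For this limit potential, $m(r)$ is at least a constant times $e^{\kappa(r-2)^2}$ when $r\ge2$, so $e^{-\kappa r^2/2}m(r)\to\infty$. With $t=1/\kappa$, it follows that $g_\beta(t)\to\infty$.

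On the other hand, $|\nabla U_\beta(y)|\le\Lambda|y|$ for $|y|\le\sqrt\beta$, where $\Lambda$ does not depend on $\beta$. By Gronwall's inequality there is $R$ such that, for all $\beta\ge R^2$, the exit time of $Y$ satisfies $\PP(T_R>t)\ge1/2$. For $\tau=t\wedge T_R$ we obtain $g_\beta(t)/2\le\E g_\beta(\tau)\le KR$, a contradiction.
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{law}}\label{proofs}
Let $\PP_y$ be the law of the process started at $y$, so that $\PP=\PP_o$. Let $P_t$ be its semigroup, and let $\PP_\mu=\int\PP_y\,\mu(dy)$, a $\sigma$-finite measure. Under all these measures, $X^*$ and $T_r$ refer to the distance from the fixed point $o$. The process is continuous, conservative and $\mu$-symmetric, with Dirichlet form $\mathcal E(f)=\frac12\int|\nabla f|^2d\mu$. We use the following known facts.

\begin{itemize}
\item[(F1)] \emph{Coupling.} The processes started at $o$ and at $y$ can be coupled so that their distance never exceeds $\rho(y)$. Their running maxima $X_t^*$ then differ by at most $\rho(y)$.

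\item[(F2)] \emph{Harnack inequality.} For bounded Borel $\varphi\ge0$, $s>0$ and all $y$,
\[
(P_s\varphi(o))^2\le e^{\rho(y)^2/s}P_s(\varphi^2)(y).
\]

\item[(F3)] \emph{Time reversal.} Under $\PP_\mu$, the path $(X_s)_{s\le t}$ has the same law as $(X_{t-s})_{s\le t}$. If $f$ is Lipschitz with bounded support, then $\PP_\mu$-almost everywhere
\[
f(X_s)-f(X_0)=\tfrac12M_s-\tfrac12(\widehat M_t-\widehat M_{t-s}),\qquad0\le s\le t.
\]
Here $M$ is a continuous $\PP_y$-martingale for $\mu$-almost every $y$, with $M_0=0$ and $[M]_s=\int_0^s|\nabla f|^2(X_u)\,du$. The process $\widehat M$ is $M$ evaluated on the reversed path.

\item[(F4)] \emph{Killing.} If $D$ is open and $f\ne0$ is a Lipschitz function with bounded support that vanishes off $D$, then
\[
\sup_{y\in D}\PP_y(X_s\in D\text{ for all }s\le t)\ge\exp\big(-t\,\mathcal E(f)/\|f\|^2_{L^2(\mu)}\big).
\]
\end{itemize}

For \eqref{sde}, (F1) follows by driving both solutions with the same $W$, since $\nabla V$ is monotone. On $\RCD$ spaces it is \cite[Theorem 2.9]{Stu}. Fact (F2) is due to Wang \cite{Wang}; on $\RCD$ spaces it is \cite[Theorem 3.1]{Li}, written here for the generator $\frac12\Delta$. Fact (F3) is the Lyons-Zheng decomposition \cite{LZ}, \cite[Theorem 5.7.1]{FOT}.

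For (F4), the left side bounds the $L^2$ norm of the killed semigroup by the Schur test. Since $f$ lies in the domain of the killed form \cite[Section 4.4]{FOT}, the spectral theorem bounds that norm below by the right side.

In the general setting, $|\nabla f|$ is the minimal weak upper gradient. It is at most the Lipschitz constant of $f$ and vanishes almost everywhere on each level set. The form $\mathcal E$ is strongly local and quasi-regular \cite[Corollary 1.8]{Stu}, so the results of \cite{FOT} apply through \cite{CMR}.

We begin with two estimates, which bound the speed of the particle from above and from below. Both use the annulus $A=B_{2r}\setminus B_r$, for which
\[
\mu(A)=(e^{\ell(r)}-1)\,m(r).
\]

\begin{lemma}\label{fast}
For all $r,t>0$,
\[
\PP(X^*_t\ge3r)\le\frac{36t}{h(r)}\exp\Big(\ell(r)-\frac{r^2}{18t}\Big).
\]
\end{lemma}

\begin{proof}
Let $G=\{X_0\in B_r,\ X^*_t\ge2r\}$. By (F1),
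\[
\PP_\mu(G)\ge m(r)\,\PP(X^*_t\ge3r).
\]
Apply (F3) to $f=\min\{r,(2r-\rho)^+\}$, for which $|\nabla f|\le1_A$. On $G$ there is $s\le t$ with $|f(X_s)-f(X_0)|=r$. Hence $r\le\frac12M^*_t+\widehat M^*_t$, where $M^*_t=\sup_{s\le t}|M_s|$ and similarly for $\widehat M$. By time reversal,
\[
\PP_\mu(G)\le2\,\PP_\mu(M^*_t\ge2r/3).
\]
For almost every $y$, Doob's inequality gives $\PP_y(M^*_t\ge r/3)\le9r^{-2}\E_y[M]_t$. Condition on the past at the first time when $|M|=r/3$. Since $d[M]_s\le ds$, the exponential martingale inequality bounds the probability of a further displacement of size $r/3$ before time $t$ by $2e^{-r^2/(18t)}$. Invariance of $\mu$ gives $\int\E_y[M]_t\,\mu(dy)\le t\mu(A)$. Therefore
\[
\PP_\mu(G)\le\frac{36t}{r^2}\,e^{-r^2/(18t)}\mu(A).
\]
Divide by $m(r)$ and use $e^\ell-1\le\ell e^\ell$.
\end{proof}

\begin{lemma}\label{slow}
Let $r,t>0$ and $q=\PP(X^*_t\le r/2)$. For every integer $n\ge1$,
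\[
n\,(e^{\ell(r)}-1)\,e^{-4nr^2/t}\,q^2\le1-q.
\]
\end{lemma}

\begin{proof}
Put $s=t/n$. For $0\le k<n$, let
\[
G_k=\big\{X_{ks}\in A,\ X_u\in B_{r/2}\text{ for all }u\in[(k+1)s,t]\big\}.
\]
On $G_k$, the last multiple of $s$ in $[0,t]$ at which $X$ lies in $A$ is $ks$. The events are therefore disjoint. Each is contained in $\{X_t\in B_{r/2},\,X^*_t>r\}$, so time reversal and (F1) give
\begin{equation}\label{flux}
\sum_{k=0}^{n-1}\PP_\mu(G_k)\le\int_{B_{r/2}}\PP_y(X^*_t>r)\,\mu(dy)\le m(r)(1-q).
\end{equation}
Let $\varphi(y)=\PP_y(X^*_{t-s}\le r/2)$. By the Markov property, $P_s\varphi(o)\ge q$. Together with the invariance of $\mu$, the Markov property also gives
\[
\PP_\mu(G_k)\ge\int_AP_s\varphi\,d\mu.
\]
For $y\in A$, (F2) and $0\le\varphi\le1$ imply
\[
P_s\varphi(y)\ge P_s(\varphi^2)(y)\ge e^{-4r^2/s}q^2.
\]
Each term of the sum in \eqref{flux} is thus at least $\mu(A)e^{-4nr^2/t}q^2$, which proves the lemma.
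\end{proof}

The first estimate can be iterated over successive shells.

\begin{lemma}\label{shells}
For all $r,t>0$ and integers $k\ge1$,
\[
\PP(X^*_t\ge3kr)\le\frac1{k!}\Big(\frac{36t}{h(r)}\Big)^k,\qquad\E T_{3kr}\ge\frac{k\,h(r)}{72}.
\]
\end{lemma}

\begin{proof}
For every $u>0$ we have $\PP(T_{3r}\le u)\le36u/h(r)$. This follows from Lemma \ref{fast} if $u\le h(r)/18$, and is trivial otherwise. If $h(r)=\infty$, it shows that $T_{3r}=\infty$ almost surely, and we are done.

By continuity, $\rho(X_{T_a})=a$ on $\{T_a<\infty\}$. The strong Markov property and (F1) give, on this event,
\begin{equation}\label{restart}
\PP(T_{a+a'}-T_a\le u\mid\mathscr F_{T_a})\le\PP(T_{a'}\le u),\qquad a,a'>0.
\end{equation}
By induction, $T_{3kr}$ stochastically dominates a sum of $k$ independent random variables that are uniform on $[0,h(r)/36]$. Both assertions follow, the first because the simplex $\{u\in\R_+^k:\sum u_i\le t\}$ has volume $t^k/k!$.
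\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
If $t\le h/36$, then $\ell\le r^2/(36t)$, and (a) follows from Lemma \ref{fast}.

For (b), we may assume that $q\ge1/2$ in Lemma \ref{slow}. Take $n=\lceil t/r^2\rceil$. Then $n(e^\ell-1)\ge t/h$ and $4nr^2/t\le4+4r^2/t$. Since $4e^4<220$, this gives (b).

For (c), we may assume that $\ell>0$. Apply Lemma \ref{slow} at time $t_0=100h$ with $n=\lceil25/\ell\rceil$. Then
\[
\frac{4nr^2}{t_0}=\frac{n\ell}{25}\le1+\frac\ell{25},\qquad n(e^\ell-1)\ge n\ell e^{\ell/2}\ge25e^{\ell/2}.
\]
As $25>e^3$, we obtain $\PP(X^*_{t_0}\le r/2)\le e^{-1-\ell/5}$. By (F1),
\[
\sup_{y\in B_{r/4}}\PP_y(X^*_{t_0}\le r/4)\le e^{-1-\ell/5}.
\]
The Markov property at the multiples of $t_0$ now gives (c).

For (d), let $n=\max\{1,\lceil\ell\rceil\}\le1+\ell$ and $r_j=r(1+j/n)$. There is $0\le j<n$ with $m(r_{j+1})\le e^{\ell/n}m(r_j)$. The function $f=\min\{1,(n/r)(r_{j+1}-\rho)^+\}$ vanishes off $D=\{\rho<2r\}$. Since $\ell/n\le1$,
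\[
\frac{\mathcal E(f)}{\|f\|^2_{L^2(\mu)}}\le\frac{n^2}{2r^2}(e^{\ell/n}-1)\le\frac{n\ell}{r^2}\le\frac{1+\ell}h.
\]
For $y\in D$, (F1) gives $\PP_y(X^*_t<2r)\le\PP(X^*_t<4r)$. Hence (d) follows from (F4).

Summing (c) over the multiples of $t_0$ gives $\E T_{r/4}\le100h/(1-e^{-1})\le160h$. With Lemma \ref{shells} for $k=1$, this proves \eqref{exit}. Finally, let $R\ge12r$ and $k=\lfloor R/(12r)\rfloor\ge R/(24r)$. Then
\[
160\,h(R)\ge\E T_{R/4}\ge\E T_{3kr}\ge\frac{R}{24r}\cdot\frac{h(r)}{72},
\]
which is \eqref{growth}.
\end{proof}

We next express the two tail bounds in terms of $g$.

\begin{lemma}\label{tails}
There is an absolute constant $c_1>0$ such that for all $t,\delta>0$ and integers $k\ge1$,
\[
g(2t)\le b\,g(t),\qquad\PP\big(X^*_t\ge3kg(t)\big)\le\frac{54^k}{k!},\qquad\PP\big(X^*_{t/2}\le\delta g(t)\big)\le e^{1-c_1/\delta}.
\]
\end{lemma}

\begin{proof}
By \eqref{gh}, $h(g(t))\ge2t/3$. The first inequality therefore follows from \eqref{crit} at time $2t$, and the second from Lemma \ref{shells}.

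Take $c_1=c_0/1200$. The third inequality is trivial if $\delta>1/96$. Otherwise put $r=4\delta g(t)$ and $R=g(t)/2\ge12r$. By \eqref{growth} and \eqref{gh},
\[
h(r)\le\frac{8\delta}{c_0}\,h(R)\le\frac{6\delta t}{c_0}.
\]
Now apply Theorem \ref{law}(c) at time $t/2$.
\end{proof}

To pass to stopping times we use Burkholder's lemma \cite{Bur}. We include its proof in order to keep track of the constants.

\begin{lemma}\label{burk}
Let $Y,Z\ge0$ be random variables, and let $a>1$ and $\delta,\varepsilon>0$ satisfy
\[
\PP(Y\ge a\lambda,\ Z<\delta\lambda)\le\varepsilon\,\PP(Y\ge\lambda)\qquad\text{for all }\lambda>0.
\]
Let $F$ be moderate with $F(ax)\le\Gamma F(x)$ for all $x$. If $\Gamma\varepsilon\le1/2$ and $\E F(Y)<\infty$, then $\E F(Y)\le2\Gamma\,\E F(Z/\delta)$.
\end{lemma}

\begin{proof}
Integrate $\PP(Y\ge a\lambda)\le\varepsilon\PP(Y\ge\lambda)+\PP(Z\ge\delta\lambda)$ against $dF(\lambda)$. This gives
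\[
\E F(Y)\le\Gamma\,\E F(Y/a)\le\Gamma\varepsilon\,\E F(Y)+\Gamma\,\E F(Z/\delta).\qedhere
\]
\end{proof}

\begin{lemma}\label{good}
Let $\tau$ be a bounded stopping time. For all $\lambda,\delta>0$ and integers $k\ge1$,
\begin{align}
\PP\Big(X^*_\tau\ge2\lambda,\ g(\tau)<\frac\lambda{3k}\Big)&\le\frac{54^k}{k!}\,\PP(X^*_\tau\ge\lambda),\label{good1}\\
\PP\big(g(\tau)\ge b\lambda,\ X^*_\tau<\delta\lambda\big)&\le e^{1-c_1/(2\delta)}\,\PP(g(\tau)\ge\lambda).\label{good2}
\end{align}
\end{lemma}

\begin{proof}
The set $I=\{t\ge0:g(t)<\lambda/(3k)\}$ is an interval containing $0$. The event $\{T_\lambda\le\tau\}=\{X^*_\tau\ge\lambda\}$ belongs to $\mathscr F_{T_\lambda}$. For $t\in I$, \eqref{restart} and Lemma \ref{tails} therefore give
\begin{align*}
\PP(X^*_\tau\ge2\lambda,\ \tau\le t)&\le\PP(T_\lambda\le\tau,\ T_{2\lambda}-T_\lambda\le t)\\
&\le\PP(X^*_\tau\ge\lambda)\,\PP(X^*_t\ge\lambda)\le\frac{54^k}{k!}\,\PP(X^*_\tau\ge\lambda).
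\end{align*}
The events $\{\tau\le t\}$, $t\in I$, are nested and their union is $\{\tau\in I\}$. This proves \eqref{good1}.

The set $J=\{t>0:g(t)\ge b\lambda\}$ is empty or a half-line. For $t\in J$, Lemma \ref{tails} gives $g(t)\ge g(t/2)\ge\lambda$. By the Markov property at time $t/2$ and (F1),
\begin{align*}
\PP(\tau\ge t,\ X^*_\tau<\delta\lambda)&\le\PP(\tau\ge t/2)\sup_{y\in B_{\delta\lambda}}\PP_y(X^*_{t/2}\le\delta\lambda)\\
&\le\PP(g(\tau)\ge\lambda)\,\PP\big(X^*_{t/2}\le2\delta g(t)\big).
\end{align*}
Apply Lemma \ref{tails} and take the nested union over $t\in J$ to obtain \eqref{good2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Replacing $\tau$ by $\tau\wedge n$ and using monotone convergence, we may assume that $\tau$ is bounded. Then $g(\tau)$ is bounded. Also $\E F(X^*_\tau)<\infty$ by Lemma \ref{tails}, since $F$ has polynomial growth. The factors in \eqref{good1} and \eqref{good2} tend to zero as $k\to\infty$ and $\delta\to0$, at absolute rates. Lemma \ref{burk} thus gives \eqref{mainineq}, with constants depending only on $\gamma$.

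Now let $F(x)=x^p$ with $p\ge2$. Take $k=\lceil54e\,p/\log p\rceil$. Then $k\ge54e\sqrt p$, so
\[
\frac{54^k}{k!}\le\Big(\frac{54e}k\Big)^k\le p^{-k/2}\le2^{-p-1}.
\]
Lemma \ref{burk} and \eqref{good1} give $\|X^*_\tau\|_p\le12k\,\|g(\tau)\|_p$. Next take $\delta=c/p$, with $c$ so small that $e^{1-c_1/(2\delta)}\le b^{-p}/2$. Then \eqref{good2} gives $\|g(\tau)\|_p\le2b\delta^{-1}\|X^*_\tau\|_p$. This proves \eqref{Lp}.

It remains to show that the orders are optimal. In both examples $d=1$ and $o=0$.

First let $V(x)=-x$. Then $m(r)=\sinh2r$, and \eqref{root} gives $g(t)\ge2t$. Take $\tau=T_1$. Theorem \ref{law}(d) with $r=1/4$ gives $\PP(\tau>t)\ge e^{-Ct}$ for all $t$. Hence $\|g(\tau)\|_p\ge cp$, while $X^*_\tau=1$.

Next let $V(x)=\sqrt{1+x^2}$. Then $ce^{-2r}\le\ell(r)\le Ce^{-2r}$ for $r\ge1$, so \eqref{gh} gives $g(t)\le C\log t$ for $t\ge2$. Take the deterministic time $\tau=p$. Theorem \ref{law}(b) with $r=t=p$ gives $\PP(X^*_\tau>p/2)\ge e^{-Cp}$. Hence $\|X^*_\tau\|_p\ge cp$, while $g(\tau)\le C\log p$.
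\end{proof}

\end{document}
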